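# Exact recovery of inclusions by quasi-solutions in $L^\infty$ and the clamped plate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the method of quasi-solutions (Ivanov regularization) in $L^\infty(\Omega)$ reproduces the shape of the strongest inclusion in an elliptic inverse source problem exactly. With the discrepancy principle, every compact part of the inclusion can be recovered if and only if a clamped plate of the same shape has positive deflection under a uniform load. This holds for balls and fails for certain smooth domains, even with exact data. For each point of the inclusion, we determine the critical constant in the discrepancy principle above which the point is recovered for all small noise. For nondegenerate plates and exact data, we show that the quasi-solution is constant on the whole inclusion and equals the true source beyond a thin layer, in which it alternates between its bounds as in Fuller's problem. This yields a two-term expansion of the distance function.

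## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded Lipschitz domain, let $c>0$, and let $A:u\mapsto y$ be the solution operator of
$$
Ly:=-\Delta y+cy=u\ \text{ in }\Omega,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega .
$$
We wish to recover a source $u^\dagger\in L^\infty(\Omega)$ from an $L^2$ approximation $y$ of $y^\dagger=Au^\dagger$. The *quasi-solution* with radius $\rho\ge0$ is the unique minimizer in
$$
d(\rho,y):=\min\{\|Au-y\|_{L^2(\Omega)}:\ \|u\|_{L^\infty(\Omega)}\le\rho\},
$$
and $d$ is called the *distance function*. Clason and Klassen [5] proved weak\* convergence and Bregman distance rates when $\rho$ is chosen by the discrepancy principle. In their experiments, the inclusions on which $|u^\dagger|$ attains its maximum $\rho^\dagger$ appear with exactly the right shape, even when the rest of the reconstruction is dominated by noise. Convergence results do not explain this, since they allow many small holes in the reconstructed inclusion.

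We therefore ask: *for which shapes $D=\{u^\dagger=\rho^\dagger\}$, and at which points of $D$, is the quasi-solution exactly equal to $\rho$ once the noise is small?* The answer is governed by the clamped plate problem
$$
L^2\Phi=1\ \text{ in }D,\qquad \Phi=\partial_\nu\Phi=0\ \text{ on }\partial D. \tag{1.1}
$$

- Every compact subset of $D$ can be recovered if and only if $\Phi>0$ in $D$. If $\Phi$ changes sign, holes appear even for exact data.
- Each $x\in D$ has a critical discrepancy constant, which depends only on $D$, $c$ and $x$. For the center of a small disc it is close to $2/\sqrt3$.
- For nondegenerate $\Phi$ and exact data, recovery extends up to $\partial D$. Outside $D$, the error is confined to a layer of width proportional to $((\rho^\dagger-\rho)\,\partial_\nu^2\Phi)^{1/2}$. The plate and the layer give the first two terms of $d(\rho,y^\dagger)$ as $\rho\uparrow\rho^\dagger$.

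We next describe the closest earlier work. Quasi-solutions go back to Ivanov [12], and rates in non-reflexive spaces were obtained in [5, 13]. Related results are error estimates for box-constrained Tikhonov regularization [15], pointwise convergence for discrete-valued parameters [4], and recovery of discretized sources by box constraints with weighted sparsity [8]. The principle that the source element of minimal norm decides exact recovery is known from finite-dimensional model consistency, including the $\ell^\infty$ norm [14], and from spike and total variation recovery [3, 6, 7]. Proposition 2.3 follows this principle. Those works require the noise to be sufficiently small relative to the regularization parameter, whereas we identify the critical ratio. Moreover, the strict positivity used in [14] cannot hold uniformly here, because $\Phi$ vanishes on $\partial D$. Sign-changing solutions of (1.1) with $c=0$ are due to Grunau and Sweers [11]. The one-dimensional layer profile is classical [1, 9, 16], and proving compact support for higher-order equations by energy estimates is due to Bernis [2]. We are not aware of earlier work connecting either subject with quasi-solutions.

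Section 2 derives a plate obstacle problem as the limit of the optimality system. Section 3 characterizes exact recovery under the discrepancy principle. The boundary layer and the distance function are treated in Section 4, and Section 5 gives examples.

## 2 Quasi-solutions and the plate obstacle problem

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, on which $A$ is self-adjoint. The space $V:=A(L^2(\Omega))$ contains all $H^2$ functions with compact support in $\Omega$, and interior regularity gives
$$
\|q\|_{H^2(\Omega')}\le C\|Lq\|\qquad(q\in V,\ \Omega'\Subset\Omega). \tag{2.1}
$$
Since $n\le 3$, weak convergence of $Lq_k$ thus implies locally uniform convergence of $q_k$. Constants $C$ never depend on $\rho$ or on the noise. The following is assumed throughout.

**Assumption 2.1.** There are a non-empty open set $D\Subset\Omega$ with Lipschitz boundary and a number $\gamma>0$ such that $u^\dagger=\rho^\dagger$ a.e. in $D$ and $|u^\dagger|\le\rho^\dagger-2\gamma$ a.e. in $\Omega\setminus D$.

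We always write $\varepsilon:=\rho^\dagger-\rho$. For a quasi-solution $u$ with data $y$, we call $p:=A(y-Au)$ its *adjoint state*.

**Lemma 2.2.** *Let $0\le\rho<\rho^\dagger$ and $y=y^\dagger+\eta$. Then*
$$
up=\rho|p|\ \text{ a.e.},\qquad \langle Lp-\eta,Lq\rangle=\int_\Omega(u^\dagger-u)q\quad\text{for all }q\in V, \tag{2.2}
$$
$$
C^{-1}\varepsilon-\|\eta\|\le d(\rho,y)=\|Lp\|\le C\varepsilon+\|\eta\|. \tag{2.3}
$$
*If $\varepsilon\le\gamma$, then $(u^\dagger-u)p\le-\gamma|p|$ a.e. outside $D$, and with $p^-=\max\{-p,0\}$,*
$$
\|Lp\|^2+\gamma\int_{\Omega\setminus D}|p|+2\rho^\dagger\int_Dp^-\le\langle\eta,Lp\rangle+\varepsilon\int_D|p|. \tag{2.4}
$$

*Proof.* Optimality means that $\langle p,v-u\rangle\le0$ whenever $|v|\le\rho$. Together with $Lp=\eta+A(u^\dagger-u)$, this gives (2.2). The competitor $(\rho/\rho^\dagger)u^\dagger$ gives the upper bound in (2.3). For the lower bound, test (2.2) with a fixed nonzero $0\le q\in C_c^\infty(D)$ and use $u^\dagger-u\ge\varepsilon$ on $D$. Finally, $(u^\dagger-u)p=u^\dagger p-\rho|p|$. This equals $\varepsilon|p|-2\rho^\dagger p^-$ in $D$ and is at most $-\gamma|p|$ outside $D$. Taking $q=p$ yields (2.4). ∎

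Let $H:=H^2_0(D)$, extended by zero to a subspace of $V$, with inner product $(q,w)_H:=\langle Lq,Lw\rangle$. The solution $\Phi\in H$ of (1.1) and the Green function $G_x\in H$ are defined by
$$
(\Phi,q)_H=\int_Dq,\qquad (G_x,q)_H=q(x)\qquad\text{for all }q\in H.
$$
Let $\Pi$ be the metric projection in $H$ onto the cone $K:=\{q\in H:q\ge0\}$. Thus $Q=\Pi w$ if and only if
$$
Q\in K,\qquad (Q-w,q)_H\ge0\ \text{ for all }q\in K,\qquad (Q-w,Q)_H=0. \tag{2.5}
$$
The function $P:=\Pi\Phi\neq0$ is the deflection of the plate in the presence of a flat obstacle. It will be important that the next result needs only weak convergence of the rescaled noise.

**Proposition 2.3.** *Let $0<\varepsilon_k\to0$ and $\zeta_k\rightharpoonup\zeta$ in $L^2(\Omega)$. Let $u_k,p_k$ correspond to the radius $\rho_k=\rho^\dagger-\varepsilon_k$ and the data $y^\dagger+\varepsilon_k\zeta_k$. Define $z\in H$ by $(z,q)_H=\langle\zeta,Lq\rangle$ for all $q\in H$, and put*
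$$
Q_k:=p_k/\varepsilon_k,\qquad Q:=\Pi(\Phi+z).
$$
*Then $LQ_k\rightharpoonup LQ$, $Q_k\to Q$ locally uniformly in $\Omega$, and*
$$
\frac1{\varepsilon_k}\int_D(\rho_k-u_k)q\ \to\ (Q-\Phi-z,q)_H\qquad\text{for all }q\in H. \tag{2.6}
$$
*If $\zeta_k\to\zeta$ strongly, then $LQ_k\to LQ$ strongly.*

*Proof.* By (2.3), $LQ_k$ is bounded. Let $Q\in V$ denote for now the limit along a subsequence on which $LQ_k$ converges weakly. By (2.4), $Q$ vanishes outside $D$ and is nonnegative. Since $\partial D$ is Lipschitz, $Q\in K$; see [10, Sec. 1.4]. For $q\in H$, (2.2) reads
$$
\langle LQ_k-\zeta_k,Lq\rangle=\int_Dq+\frac1{\varepsilon_k}\int_D(\rho_k-u_k)q .
$$
This proves (2.6) along the subsequence. It also shows that $\mu(q):=(Q-\Phi-z,q)_H$ is nonnegative on $K$.

Let $0\le\chi\in C_c^\infty(D)$. Since $(\rho_k-u_k)Q_k\le0$ by (2.2),
$$
\frac1{\varepsilon_k}\int_D(\rho_k-u_k)\chi Q\le\|Q-Q_k\|_{L^\infty(D)}\,\frac1{\varepsilon_k}\int_D(\rho_k-u_k)\chi\to0 .
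$$
Hence $\mu(\chi Q)=0$. For standard cutoffs $\chi_j$ exhausting $D$, Hardy's inequality [10, Sec. 1.4] gives $\chi_jQ\to Q$ in $H$. Thus $\mu(Q)=0$, and (2.5) identifies $Q=\Pi(\Phi+z)$. The whole sequence therefore converges.

If $\zeta_k\to\zeta$ strongly, (2.4) gives $\limsup\|LQ_k\|^2\le(z+\Phi,Q)_H=\|LQ\|^2$, which proves the last claim. ∎

## 3 Exact recovery and parameter choice

Fix $1<\tau\le\tau'$. We call a triple $(\delta,y^\delta,\rho)$ with $\delta>0$ *admissible* if
$$
\|y^\delta-y^\dagger\|\le\delta,\qquad \tau\delta\le d(\rho,y^\delta)\le\tau'\delta, \tag{3.1}
$$
and denote its quasi-solution by $u^\delta_\rho$. For small $\delta$, such a radius exists by [5, Sec. 2]. Since $d(\rho,y^\delta)\le\delta$ for $\rho\ge\rho^\dagger$, admissibility forces $\varepsilon>0$, and (2.3) gives
$$
C^{-1}(\tau-1)\delta\le\varepsilon\le C(\tau'+1)\delta. \tag{3.2}
$$

### 3.1 Arbitrary noise

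A point $x\in\Omega$ is *recovered* if there are a neighborhood $U$ of $x$ and $\delta_0>0$ such that $u_\rho^\delta=\rho$ a.e. in $U$ for every admissible triple with $\delta<\delta_0$. Let $E_\tau$ be the set of recovered points. For $x\in D$, put $K_x:=\{q\in K:q(x)=0\}$ and
$$
\omega(x):=\inf\left\{\frac{\|z\|_H}{\|\Pi(\Phi+z)\|_H}:\ z\in H,\ \ \Pi(\Phi+z)\in K_x\setminus\{0\}\right\}.
$$
This function depends only on $D$ and $c$. Our first main result says that $1/\omega(x)$ is the critical value of $\tau$.

**Theorem 3.1.** *We have*
$$
\{x\in D:\tau\omega(x)>1\}\subset E_\tau\subset\{x\in D:\tau\omega(x)\ge1\}.
$$

*Proof.* Suppose that $x\in D$ is not recovered. Then there are admissible triples with $\delta_k\to0$ such that $u_k<\rho_k$ on a subset of $B_{1/k}(x)$ of positive measure. By (3.2), $\varepsilon_k\to0$ and $\zeta_k:=(y^{\delta_k}-y^\dagger)/\varepsilon_k$ is bounded. We may assume that $\zeta_k\rightharpoonup\zeta$ and $\|\zeta_k-\zeta\|\to m$. Let $z,Q_k,Q$ be as in Proposition 2.3. Since $u_k=\rho_k$ where $Q_k>0$, uniform convergence forces $Q(x)=0$.

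Let $\varepsilon_k\hat Q_k$ be the adjoint state for the radius $\rho_k$ and the data $y^\dagger+\varepsilon_k\zeta$. Then $L\hat Q_k\to LQ$ strongly. For fixed radius, the map $y\mapsto Lp=y-Au$ is the identity minus a metric projection in $L^2(\Omega)$, and is therefore non-expansive. Hence $\limsup\|LQ_k-LQ\|\le m$. Admissibility gives $\tau\|\zeta_k\|\le\|LQ_k\|$, so weak convergence of both sequences yields
$$
\tau^2(\|\zeta\|^2+m^2)\le\|Q\|_H^2+m^2 .
$$
Since $\tau>1$ and $\|z\|_H\le\|\zeta\|$, we obtain $\tau\|z\|_H\le\|Q\|_H$. Here $Q\ne0$, since otherwise $z=0$ and $Q=P\neq0$. Thus $\tau\omega(x)\le1$, which proves the first inclusion.

Now let $x\in D$ with $\tau\omega(x)<1$. Choose $z$ with $Q=\Pi(\Phi+z)\in K_x$ and $\tau\|z\|_H<\|Q\|_H$. For small $s>0$, the same inequality holds for $z_s:=z-sG_x$. Moreover, $\Pi(\Phi+z_s)=Q$ by (2.5), because $Q(x)=0$. Take $0<\varepsilon_k\to0$ and
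$$
y_k:=y^\dagger+\varepsilon_kLz_s,\qquad\delta_k:=d(\rho_k,y_k)/\tau .
$$
By Proposition 2.3, $\delta_k/\varepsilon_k\to\|Q\|_H/\tau>\|z_s\|_H$. These triples are therefore admissible for large $k$. For every $0\le\varphi\in C_c^\infty(D)$, (2.6) gives
$$
\lim_{k\to\infty}\frac1{\varepsilon_k}\int_D(\rho_k-u_k)\varphi\ge s\varphi(x).
$$
Hence $x$ is not recovered.

Finally, $u_\rho^\delta\rightharpoonup^*u^\dagger$ along admissible triples as $\delta\to0$, since $u^\delta_\rho$ is bounded and $Au_\rho^\delta\to y^\dagger$. Every neighborhood of a point outside $D$ meets $\Omega\setminus D$ in positive measure, so no such point is recovered. ∎

The threshold can be read off from the plate.

**Lemma 3.2.** *Let $x\in D$.*

*(i) We have $\dfrac{P(x)}{P(x)+\|G_x\|_H\|P\|_H}\le\omega(x)<1$, and $\omega(x)=0$ if $P(x)=0$.*

*(ii) If $\Phi\ge0$, then*
$$
\omega(x)=\frac{\operatorname{dist}_H(\Phi,K_x)}{\|\Phi\|_H}\ge\frac{\Phi(x)}{\|G_x\|_H\|\Phi\|_H},
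$$
*with equality if $\Phi-\Phi(x)G_x/G_x(x)\ge0$.*

*Proof.* If $Q=\Pi(\Phi+z)\in K_x$, then $\|Q-P\|_H\le\|z\|_H$. Hence $P(x)\le\|G_x\|_H\|z\|_H$ and $\|Q\|_H\le\|P\|_H+\|z\|_H$, which gives the lower bound in (i). If $P(x)=0$, take $z=0$.

Any $Q\in K_x\setminus\{0\}$ forms an acute angle $\alpha_Q$ with $\Phi$, since $(\Phi,Q)_H=\int_DQ>0$. Taking $z=sQ-\Phi$ and minimizing over $s>0$ gives $\omega(x)\le\sin\alpha_Q<1$.

If $\Phi\ge0$, then $P=\Phi$, and the first step gives $\|z\|_H\ge\|Q-\Phi\|_H\ge\|Q\|_H\sin\alpha_Q$. Therefore
$$
\omega(x)=\inf_Q\sin\alpha_Q=\operatorname{dist}_H(\Phi,K_x)/\|\Phi\|_H.
$$
The remaining claims follow by projecting $\Phi$ onto the hyperplane $G_x^\perp\supset K_x$. ∎

**Corollary 3.3.** *Every compact subset of $\{P>0\}$ lies in $E_\tau$ for large $\tau$, and no point outside $\{P>0\}$ is recovered for any $\tau$. In particular, every compact subset of $D$ lies in some $E_\tau$ if and only if $\Phi>0$ in $D$.*

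*Proof.* The first statement follows from Theorem 3.1 and Lemma 3.2 (i), since $\|G_x\|_H$ is bounded. If $\Phi>0$, then $P=\Phi$. Conversely, if $P>0$ in $D$, then $P$ can be varied in both directions by any $\varphi\in C_c^\infty(D)$ within $K$, so again $P=\Phi$. ∎

**Remark 3.4.** The discrepancy principle in [5] has lower constant $1$ and upper constant $\tau'>1$. Since $\omega(x)<1$, the triples constructed in Theorem 3.1 with $\tau$ close to $1$ satisfy that rule. It therefore recovers no point for all noise.

### 3.2 Oscillating noise

The unfavorable noise constructed above has a fixed spatial profile. If the noise instead oscillates faster and faster, any $\tau>1$ suffices. The following result includes exact data.

**Theorem 3.5.** *Consider admissible triples with $\delta_k\to0$ and $(y^{\delta_k}-y^\dagger)/\delta_k\rightharpoonup0$.*

*(i) On each compact subset of $\{P>0\}$, we have $u_k=\rho_k$ a.e. for large $k$.*

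*(ii) If $\Phi$ takes a negative value, there is a compact set $S\subset D$, independent of the sequence, such that*
$$
\liminf_{k\to\infty}\frac1{\varepsilon_k}\int_S(\rho_k-u_k)>0 .
$$

*Proof.* By (3.2), Proposition 2.3 applies with $z=0$. Hence $p_k/\varepsilon_k\to P$ locally uniformly, which proves (i). In case (ii), $P\ne\Phi$, so $q\mapsto(P-\Phi,q)_H$ is a nonzero nonnegative distribution on $D$. Choose $0\le\varphi\in C_c^\infty(D)$ on which it is positive, put $S=\operatorname{supp}\varphi$, and use (2.6). ∎

## 4 Boundary layer and distance function

We now describe the quasi-solution near $\partial D$ and outside $D$. Unless stated otherwise, $u_\rho$ and $p$ correspond to the exact data $y^\dagger$, and $0<\varepsilon\le\gamma$. Thus $L^2p=u^\dagger-u_\rho$. Put $D_0=D$ and $D_s=\{x:\operatorname{dist}(x,D)<s\}$ for $s>0$, and fix $s_0\in(0,1]$ with $D_{4s_0}\Subset\Omega$.

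### 4.1 Exact recovery of the background

We begin with a local variant of the compact support principle of [2].

**Lemma 4.1.** *Given $\Lambda,\gamma>0$ and $c\ge0$, there is $\theta>0$ with the following property. Let $0<r\le1$, and let $q\in H^2(B_r(x))$ satisfy $L^2q=f$ with $|f|\le\Lambda$ and $fq\le-\gamma|q|$. If $\int_{B_r(x)}|q|\le\theta r^{n+4}$, then $q(x)=0$.*

*Proof.* Put $m(r)=r^{-n-4}\int_{B_r(x)}|q|$. We claim that
$$
m(r/2)\le C\,m(r)^{1+1/(n+1)}\qquad\text{whenever }m(r)\le1. \tag{4.1}
$$
Replacing $q$ by $r^{-4}q(x+r\,\cdot)$ and $c$ by $cr^2$, we may assume that $x=0$ and $r=1$. Interior elliptic estimates bound $q$ in $C^1(\overline{B_{3/4}})$, so interpolation gives $\sup_{B_{3/4}}|q|\le Cm(1)^{1/(n+1)}$.

Let $\chi\in C_c^\infty(B_{3/4};[0,1])$ equal $1$ on $B_{1/2}$. Testing the equation with $\chi^4q$ gives
$$
\frac12\int\chi^4|Lq|^2+\gamma\int\chi^4|q|\le C\int_{B_{3/4}}\bigl(\chi^2|\nabla q|^2+q^2\bigr).
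$$
Integration by parts gives $\int\chi^2|\nabla q|^2\le2\int\chi^2|q\,Lq|+C\int_{B_{3/4}}q^2$. By Young's inequality,
$$
\gamma\int_{B_{1/2}}|q|\le C\int_{B_{3/4}}q^2\le C\,m(1)\sup_{B_{3/4}}|q|,
$$
which proves (4.1). For small $\theta$, induction now gives $m(2^{-k}r)\le\theta$ for all $k$. Since $q$ is continuous, $q(x)=0$. ∎

From now on, $\theta$ is the constant for $\Lambda=2\rho^\dagger$.

**Proposition 4.2.** *Let $s\ge0$, $r>0$ and $s+r\le s_0$. If $\int_{\Omega\setminus D_s}|p|\le\theta r^{n+4}$, then $p=0$ and $u_\rho=u^\dagger$ a.e. outside $D_{s+r}$. For small $\varepsilon$, this applies with $s=0$ and $r=C\varepsilon^{2/(n+4)}$.*

*Proof.* Lemmas 2.2 and 4.1 give $p=0$ on $D_{3s_0}\setminus D_{s+r}$. Let $\chi\in C_c^\infty(D_{3s_0};[0,1])$ equal $1$ on $D_{2s_0}$. Then $q=(1-\chi)p$ belongs to $V$ and $Lq=(1-\chi)Lp$. Hence (2.2) gives
$$
\int_\Omega(1-\chi)\bigl(|Lp|^2+\gamma|p|\bigr)\le0.
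$$
Thus $p$, and with it $L^2p=u^\dagger-u_\rho$, vanishes a.e. outside $D_{s+r}$. The last claim holds because $\int_{\Omega\setminus D}|p|\le C\varepsilon^2$ by (2.3) and (2.4). ∎

### 4.2 Approximation of the adjoint state

To find the exact width of the layer, we need the following for the rest of Section 4.

**Assumption 4.3.** The boundary $\partial D$ is $C^\infty$, and $u^\dagger$ equals a constant $a$ on $D_s\setminus D$ for some $s>0$. Moreover, $\Phi>0$ in $D$ and $\kappa:=\partial_\nu^2\Phi>0$ on $\partial D$.

The profile of the layer is the adjoint state of Fuller's problem; compare [1, 9, 16]. We prove the properties that we need.

**Lemma 4.4.** *Let $g(s)=\rho^\dagger|s|-as$. The functional*
$$
F'(0)+\int_0^\infty\Bigl(\tfrac12(F'')^2+g(F)\Bigr)
$$
*has a unique minimizer $F$ among functions in $L^1(0,\infty)$ with $F''\in L^2(0,\infty)$. It satisfies $F\in W^{4,\infty}(0,\infty)$ and*
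$$
F(0)>0,\qquad F'(0)<0,\qquad F''(0)=1,\qquad F'''(0)=0.
$$
*There are numbers $0=\xi_0<\xi_1<\dots\to\ell<\infty$ such that $F=0$ on $[\ell,\infty)$, and*
$$
(-1)^jF>0,\qquad F''''=a-(-1)^j\rho^\dagger\qquad\text{on }(\xi_j,\xi_{j+1}).
$$

*Proof.* We have $g(s)\ge\gamma|s|$, and $|F'(0)|\le C(R^{1/2}\|F''\|_{L^2}+R^{-2}\|F\|_{L^1})$ for every $R>0$. The functional is thus coercive. It is also strictly convex, and the direct method gives a unique minimizer. The optimality conditions are
$$
F''''=a-v,\qquad |v|\le\rho^\dagger,\qquad vF=\rho^\dagger|F|,\qquad F''(0)=1,\qquad F'''(0)=0.
$$
Since $F\in L^1$, Lemma 4.1 with $n=1$ and $c=0$ shows that $\ell:=\sup\operatorname{supp}F$ is finite. Differentiating the left side below shows that
$$
(F'''F-F''F')(\xi)=\int_\xi^\ell\bigl((F'')^2+g(F)\bigr)>0\qquad(0\le\xi<\ell).
$$
Hence $F'(0)<0$, and $F'F''<0$ at every zero of $F$ in $[0,\ell)$. In particular, these zeros are simple and can accumulate only at $\ell$.

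If $F(0)\le0$, then $F<0$ on a maximal interval $(0,b)$. There $F''''>0$, so $F''(b)>1$ and $b<\ell$. But $F'(b)\ge0$, a contradiction. Thus $F(0)>0$.

If there were only finitely many zeros, $F$ would have a constant sign $\sigma$ just to the left of $\ell$. It would then equal $(a-\sigma\rho^\dagger)(\ell-\xi)^4/24$ there, which has the opposite sign. ∎

Put $h:=\sqrt\varepsilon$ and $r_x:=h+\operatorname{dist}(x,\partial D)$. Near $\partial D$, write $x=\sigma+t\nu(\sigma)$ with $\sigma\in\partial D$ and outer normal $\nu$, and define
$$
\xi(x):=\frac{t}{\sqrt{\varepsilon\kappa(\sigma)}},\qquad \Sigma:=\{0<\xi<\ell\},\qquad M:=\ell\max_{\partial D}\sqrt\kappa .
$$
Let $\Phi_1,\Phi_2\in C^\infty(\overline D)$ solve $L^2\Phi_i=0$ with boundary data
$$
(\Phi_1,\partial_\nu\Phi_1)=(0,\ \kappa^{3/2}F'(0)),\qquad(\Phi_2,\partial_\nu\Phi_2)=(\kappa^2F(0),\ 0).
$$
We approximate $(p,u_\rho)$ by
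$$
(\tilde p,\tilde u):=\begin{cases}(h^2\Phi+h^3\Phi_1+h^4\Phi_2,\ \rho)&\text{in }\overline D,\\ (h^4\kappa^2F(\xi),\ \rho\operatorname{sign}F(\xi))&\text{in }\Sigma,\\ (0,\ u^\dagger)&\text{elsewhere}.\end{cases}
$$

**Lemma 4.5.** *For small $h$, we have $\tilde p\in V$, $|\tilde u|\le\rho$, $\tilde u\tilde p=\rho|\tilde p|$, and $\tilde p(x)\ge C^{-1}h^2r_x^2$ on $\overline D$. The residual $\mathcal R(q):=\langle L\tilde p,Lq\rangle-\int_\Omega(u^\dagger-\tilde u)q$ satisfies*
$$
|\mathcal R(q)|\le Ch^3\int_{D_{2Mh}\setminus D}|\nabla^2q|+Ch\int_{\Omega\setminus D_{Mh}}|q|\qquad(q\in V). \tag{4.2}
$$

*Proof.* The values and normal derivatives of $\tilde p$ match across $\partial D$, and $\tilde p\in W^{4,\infty}(\Omega\setminus\overline D)$. Hence $\tilde p\in V$. Assumption 4.3 gives $\Phi\ge C^{-1}\operatorname{dist}(\cdot,\partial D)^2$ in $D$. In a fixed inner neighborhood of $\partial D$, the boundary data give $\Phi_1\ge0$ and $\Phi_2\ge C^{-1}$. In the rest of $D$, the term $h^2\Phi$ dominates. This proves the lower bound for $\tilde p$, and the relations for $\tilde u$ follow.

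In $\Sigma$, derivatives of $\xi$ with respect to $\sigma$ are bounded uniformly in $h$. Hence $|\partial_t^i\nabla_\sigma^j\tilde p|\le Ch^{4-i}$ for $i+j\le4$, and so
$$
\begin{aligned}
L\tilde p&=-h^2\kappa F''(\xi)+O(h^3),\\
\partial_tL\tilde p&=-h\sqrt\kappa\,F'''(\xi)+O(h^2),\\
L^2\tilde p&=F''''(\xi)+O(h)=u^\dagger-\tilde u+O(h).
\end{aligned}\tag{4.3}
$$
In $D$, we have exactly $L^2\tilde p=h^2=u^\dagger-\tilde u$. The inner traces on $\partial D$ satisfy $L\tilde p=-h^2\kappa+O(h^3)$ and $\partial_\nu L\tilde p=O(h^2)$. Since $F''(0)=1$ and $F'''(0)=0$, the jumps of these two quantities are $O(h^3)$ and $O(h^2)$, respectively. Green's formula gives
$$
|\mathcal R(q)|\le C\Bigl(h\int_\Sigma|q|+h^2\int_{\partial D}|q|+h^3\int_{\partial D}|\partial_\nu q|\Bigr).
$$
Now apply the one-dimensional inequality
$$
\|f\|_{L^1(0,M)}+|f(0)|+|f'(0)|\le C\bigl(\|f''\|_{L^1(0,2M)}+\|f\|_{L^1(M,2M)}\bigr)
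$$
to $f(s)=q(\sigma+hs\nu(\sigma))$, multiply by $h^2$, and integrate over $\partial D$. This gives (4.2). ∎

We also need a pointwise inequality. For fixed $N>0$ and small $h$,
$$
|q(x)|\le C\Bigl(r_x^{2-n/2}\|Lq\|+r_x^{-n}\int_{\Omega\setminus D_{Nh}}|q|\Bigr)\qquad(q\in V,\ x\in D_{Nh}). \tag{4.4}
$$
If $r_x$ is bounded below, this follows from (2.1). If $r_x$ is small, the ball $B=B_{(N+3)r_x}(x)$ contains the ball $B'=B_{r_x}(\sigma+(N+1)r_x\nu)$, which is disjoint from $D_{Nh}$. Then (4.4) follows from (2.1) by rescaling the Sobolev–Poincaré inequality $\sup_B|q|\le C(\|\nabla^2q\|_{L^2(B)}+\|q\|_{L^1(B')})$.

**Proposition 4.6.** *Let $e=p-\tilde p$. There is $N\ge M$ such that, as $h\to0$,*
$$
\|Le\|\le Ch^{7/2},\qquad p=0\ \text{ outside }D_{Nh},\qquad \sup_{x\in\Omega}\frac{|e(x)|}{h^2r_x^2}\to0 .
$$

*Proof.* By (2.2) and the definition of $\mathcal R$,
$$
\langle Le,Lq\rangle+\int_\Omega(u_\rho-\tilde u)q=-\mathcal R(q)\qquad(q\in V). \tag{4.5}
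$$
The product $(u_\rho-\tilde u)e=(\rho|p|-\tilde up)+(\rho|\tilde p|-u_\rho\tilde p)$ is nonnegative, and it is at least $\gamma|e|$ outside $D_{Mh}$. Taking $q=e$ and using (4.2), the Cauchy–Schwarz inequality and (2.1), we find
$$
\|Le\|^2+\gamma\int_{\Omega\setminus D_{Mh}}|e|\le Ch^{7/2}\|Le\|+Ch\int_{\Omega\setminus D_{Mh}}|e| .
$$
For small $h$, the left side is therefore at most $Ch^7$. Since $e=p$ outside $D_{Mh}$ and $n+4\le7$, Proposition 4.2 applies with $s=Mh$ and $r$ a large fixed multiple of $h$. This proves the first two claims.

Inequality (4.4) now gives $|e(x)|\le Ch^2r_x^2(h/r_x)^{n/2}$. It remains to show that $e=o(h^4)$ uniformly within distance $Rh$ of $\partial D$, for each fixed $R$. Take any $h_k\to0$ and $\sigma_k\in\partial D$ with $\nu(\sigma_k)\to\nu_\infty$. Extend the corresponding errors by zero and set
$$
e_k(X):=h_k^{-4}e(\sigma_k+h_kX).
$$
Then $\|\nabla^2e_k\|_{L^2(\mathbb R^n)}^2\le Ch_k^{3-n}\le C$. Moreover, $e_k$ eventually vanishes on each compact subset of the half-space $\{X\cdot\nu_\infty>N\}$. A subsequence therefore converges weakly in $H^2_{\rm loc}$, strongly in $H^1_{\rm loc}$, and locally uniformly. Its limit $w$ vanishes on this half-space, and $\nabla^2w\in L^2(\mathbb R^n)$. We must show that $w=0$.

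For $0\le\chi\in C_c^\infty(\mathbb R^n)$, test (4.5) with $q=\chi((\cdot-\sigma_k)/h_k)\,e$. The second term is nonnegative, and $\mathcal R(q)=O(h_k^{n+5})$ by (4.2). Dividing by $h_k^{n+4}$ and using weak lower semicontinuity of $\int\chi|\Delta e_k|^2$, we obtain
$$
\int\Delta w\,\Delta(\chi w)\le0.
$$
With a standard cutoff between $B_R$ and $B_{2R}$, this implies
$$
\int_{B_R}|\Delta w|^2\le C\|\Delta w\|_{L^2(B_{2R}\setminus B_R)}\Bigl(R^{-1}\|\nabla w\|_{L^2(B_{2R})}+R^{-2}\|w\|_{L^2(B_{2R})}\Bigr).
$$
For $R\ge N$, the function $w$ vanishes on a fixed fraction of $B_{2R}$. Poincaré's inequality thus bounds the parenthesis by $C\|\nabla^2w\|_{L^2(\mathbb R^n)}$. Letting $R\to\infty$ shows that $w$ is harmonic. Since it vanishes on a half-space, $w=0$. ∎

### 4.3 Structure of the quasi-solution

We can now state our second main result.

**Theorem 4.7.** *For every $\beta>0$ and all sufficiently small $\varepsilon=\rho^\dagger-\rho>0$, the following hold almost everywhere:*

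*(i) $u_\rho=\rho$ on $D\cup\{0\le\xi\le\xi_1-\beta\}$;*

*(ii) $u_\rho=(-1)^j\rho$ on $\{\xi_j+\beta\le\xi\le\xi_{j+1}-\beta\}$ for each $j\ge1$;*

*(iii) $u_\rho=u^\dagger$ outside $D\cup\{0\le\xi<\ell+\beta\}$.*

*Proof.* Only finitely many of the sets in (ii) are non-empty. On the sets in (i) and (ii), Lemmas 4.4 and 4.5 give $|\tilde p(x)|\ge C_\beta^{-1}h^2r_x^2$. By Proposition 4.6, $p$ has the sign of $\tilde p$ there, and (2.2) yields (i) and (ii).

For (iii), it suffices to show that $p(x)=0$ for $x\in D_{Nh}$ with $\xi(x)\ge\ell+\beta$. We have $|\nabla\xi|\le C/h$ for $|t|\le(N+1)h$. Hence there is $b=b(\beta)\in(0,1]$ with $B_{bh}(x)\subset\{\xi>\ell\}$. On this ball, $p=e=o(h^4)$ uniformly in $x$, so Lemma 4.1 applies for small $h$. ∎

The inclusion is thus surrounded by nested shells of alternating sign, whose number tends to infinity as $\rho\uparrow\rho^\dagger$. They contribute a fractional power to the distance function.

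**Theorem 4.8.** *As $\varepsilon=\rho^\dagger-\rho\downarrow0$,*
$$
d(\rho,y^\dagger)^2=\varepsilon^2\int_D\Phi+\varepsilon^{5/2}\,\|F''\|_{L^2(0,\ell)}^2\int_{\partial D}\kappa^{5/2}+O(\varepsilon^3).
$$

*Proof.* By (2.2) and Theorem 4.7 (i), $\langle Lp,L\Phi\rangle=\varepsilon\int_D\Phi=\varepsilon\|L\Phi\|^2$. Therefore
$$
d(\rho,y^\dagger)^2=\varepsilon^2\int_D\Phi+\|L(p-\varepsilon\Phi)\|^2 .
$$
In $D$, we have $L(\tilde p-\varepsilon\Phi)=O(h^3)$. In $\Sigma$, we use (4.3) and $dx=(1+O(h))\,h\sqrt\kappa\,d\xi\,d\sigma$. This gives
$$
\|L(\tilde p-\varepsilon\Phi)\|^2=h^5\|F''\|^2_{L^2(0,\ell)}\int_{\partial D}\kappa^{5/2}+O(h^6).
$$
By Proposition 4.6, replacing $\tilde p$ by $p$ changes this by $O(h^{5/2}h^{7/2})=O(\varepsilon^3)$. ∎

The inclusion and the shells persist under noise that is small or oscillates rapidly. The second case is compatible with the discrepancy principle.

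**Corollary 4.9.** *Statements (i) and (ii) of Theorem 4.7 remain true for data $y^\dagger+\eta$, where $\eta$ may depend on $\varepsilon$, provided that*
$$
\vartheta:=\min\bigl\{\|\eta\|,\ \|A\eta\|_{L^\infty(\Omega)}^{1/2}\bigr\}=o(\varepsilon^{1+n/4}).
$$

*Proof.* Let $u^\eta,p^\eta$ correspond to the noisy data and put $w=p^\eta-p$. By (2.2),
$$
\langle Lw-\eta,Lq\rangle+\int_\Omega(u^\eta-u_\rho)q=0\qquad(q\in V).
$$
As before, $(u^\eta-u_\rho)w$ is nonnegative, and it is at least $\gamma|w|$ outside $D_{Nh}$. Testing with $w$ and with $w-A\eta$ gives, respectively,
$$
\|Lw\|^2+\gamma\int_{\Omega\setminus D_{Nh}}|w|\le\|\eta\|^2,\qquad
\|L(w-A\eta)\|^2+\gamma\int_{\Omega\setminus D_{Nh}}|w|\le C\|A\eta\|_{L^\infty(\Omega)} .
$$
Apply (4.4) to $w$ or to $w-A\eta$, according to which term attains the minimum $\vartheta$. On $D_{Nh}$ we obtain
$$
|w(x)|\le C\bigl(r_x^{2-n/2}\vartheta+r_x^{-n}\vartheta^2\bigr)=o(h^2r_x^2),
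$$
since $r_x\ge h$ and $\vartheta=o(h^{2+n/2})$. Thus $p^\eta$ has the sign of $\tilde p$ on the sets in question. ∎

## 5 Examples

**Balls are recovered.** Let $D=B_R(x_0)$ and $s=|x-x_0|$. Let $I$ be the regular radial solution of $LI=0$ with $I(0)=1$, which is positive and strictly increasing. The radial function $w=L\Phi$ solves $Lw=1$, so $w=1/c+\alpha I$ for some $\alpha$. Since $\int_DwI=\int_D\Phi\,LI=0$, we have $\alpha<0$, and $w$ changes sign exactly once. Hence
$$
s^{n-1}I^2\,(\Phi/I)'=-\int_0^sw(t)I(t)\,t^{n-1}\,dt<0\qquad(0<s<R).
$$
It follows that $\Phi>0$ in $D$ and $\kappa=-w(R)>0$. Every ball therefore satisfies the positivity conditions of Corollary 3.3 and Assumption 4.3.

The threshold at the center is explicit for small balls. After rescaling to the unit ball, $c$ becomes $cR^2$, and the norm of $H$ agrees with $\|\Delta\cdot\|$ up to a factor $1+O(R^2)$. By Lemma 3.2 (ii), $\omega(x_0)$ thus converges as $R\to0$ to its value for $c=0$. In that case $\Phi=(1-s^2)^2/(8n(n+2))$, and the other quantities are as follows.

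| $n$ | $G_0$ | $\int_D\Phi$ | $\omega(0)^2$ |
|---|---|---|---|
| 1 | $(1-3s^2+2s^3)/24$ | $2/45$ | $15/16$ |
| 2 | $(1-s^2+2s^2\log s)/(16\pi)$ | $\pi/192$ | $3/4$ |
| 3 | $(1-s)^2/(16\pi)$ | $4\pi/1575$ | $7/16$ |

In each case $G_0/G_0(0)\le(1-s^2)^2$. Equality therefore holds in Lemma 3.2 (ii), which gives the last column. The critical discrepancy constant for the center of a shrinking ball thus tends to
$$
\frac{4}{\sqrt{16-n^2}} .
$$

**Some smooth inclusions are not recovered.** Grunau and Sweers [11] proved that for every $n\ge2$ there is a bounded smooth domain $D^*\subset\mathbb R^n$ on which the solution $\Phi^*\in H_0^2(D^*)$ of $\Delta^2\Phi^*=1$ changes sign. Let $D=x_0+RD^*\Subset\Omega$. As $R\to0$, the functions $R^{-4}\Phi(x_0+R\,\cdot)$ converge to $\Phi^*$ in $H^2_0(D^*)$, and hence uniformly. So $\Phi$ changes sign for small $R$. By Theorem 3.5 (ii), the quasi-solutions for the characteristic function $u^\dagger=1_D$ have holes in a fixed compact subset of $D$ for all small $\delta$, even when the data are exact.

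**The layer on a zero background.** For $a=0$, the function $F''$ solves Fuller's problem of minimizing $\int_0^\infty v^2$ subject to $|v''|\le\rho^\dagger$, $v(0)=1$ and $v'(0)=0$. Indeed, every competitor satisfies $\int F''(v-F'')=\int F(v''-F'''')\ge0$. The optimal trajectory is known to switch on the curve $\rho^\dagger v=-b\,v'|v'|$ with $b^2=(\sqrt{33}-1)/24$, $b>0$; see [9, 16]. Summing over its parabolic arcs gives
$$
\xi_1\approx\frac{1.029}{\sqrt{\rho^\dagger}},\qquad \ell\approx\frac{2.715}{\sqrt{\rho^\dagger}},\qquad \|F''\|^2_{L^2(0,\ell)}\approx\frac{0.764}{\sqrt{\rho^\dagger}} .
$$
Theorem 4.7 also gives
$$
\|u_\rho-u^\dagger\|^2\sim(\rho^\dagger)^2\,\ell\sqrt\varepsilon\int_{\partial D}\sqrt\kappa,\qquad \|u_\rho-u^\dagger\|_{L^\infty(\Omega)}\ge\rho .
$$
By (3.2), the $L^2$ error for exact data is then of order $\delta^{1/4}$. The linear decay of both norms observed on a fixed mesh in [5, Sec. 5] therefore does not carry over to the continuous problem in this setting.

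## 6 Conclusion

Whether quasi-solutions in $L^\infty(\Omega)$ reproduce the strongest inclusion exactly is decided by the positivity of a uniformly loaded clamped plate. The same plate determines the critical discrepancy constant at each point. In the nondegenerate case, it also determines the width of the surrounding layer and the first two terms of the distance function.

We have not decided the borderline case $\tau\omega(x)=1$, and the layer analysis excludes zeros of $\kappa$ and non-constant backgrounds near $\partial D$. Theorem 4.8 identifies the form that a model function for the distance function, as proposed in [5], must have near $\rho^\dagger$ for exact data. Whether this leads to a useful heuristic parameter choice remains open.
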